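# Fannes-Type Inequalities for Metric Adjusted Skew Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth metric adjusted skew information is the minimum of a skew information over a trace-distance ball of radius $\epsilon$. We ask how much this minimization can remove, uniformly over finite-dimensional systems with a Hamiltonian $H$ of given norm. For the quantum Fisher information of a unitary model, we prove that the answer is $(16/\pi^2+o(1))\,\|H\|^2\,\epsilon\,(\ln\ln\frac1\epsilon)^2$ as $\epsilon\to0$. The previous dimension-independent bound was of order $\sqrt\epsilon$. For every metric adjusted skew information, we determine the answer up to a factor of order $(\ln\ln\frac1\epsilon)^2$ and show that it is never linear in $\epsilon$. We also find the exact asymptotics for the metric adjusted quantum geometric tensors, and prove a bound for states with sub-Gaussian energy tails. The upper bounds rest on a construction of nearly optimal witnesses whose norm does not depend on the dimension.

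## 1 Introduction

Skew information measures how far a quantum state is from commuting with a conserved quantity. It was introduced by Wigner and Yanase [1], and Hansen [2] extended it to a family indexed by the regular monotone metrics. Every member of this family is a monotone in the resource theory of asymmetry [3]. The largest member is a quarter of the quantum Fisher information (QFI), which governs both phase estimation and the coherence cost [4].

State conversion with errors requires control of these quantities under small changes of the state. Yamaguchi and Tajima [5] minimized them over a ball of radius $\epsilon$ and showed that the resulting smooth rates are asymptotic monotones. Estimates for states near i.i.d. states have since led to the conversion rates for pure states [6] and for mixed states [7] under compact Lie groups.

Less is known about the effect of smoothing on an arbitrary state. For the entropy, it is described by the Fannes inequality [8]. For skew information, Ref. [5, Sec. 2.3] motivates smoothing by the informal estimate that a perturbation of size $\epsilon$ causes a change of at most about $\|H\|^2\epsilon$. None of its theorems depends on this estimate. To our knowledge, the best proven bound that is independent of the state and the dimension is that of Augusiak *et al.* [9] for the QFI $\mathcal F$:
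$$|\mathcal F(\rho,H)-\mathcal F(\sigma,H)|\le32\,\|H\|^2\sqrt{\|\rho-\sigma\|_1}. \tag{1}$$
The bounds of Ref. [10] have state-dependent coefficients. It is therefore natural to ask whether the truth is the linear law, the square-root law, or something in between.

We show that for the QFI the exact order is $\epsilon(\ln\ln\frac1\epsilon)^2$, and we find the leading constant and the dependence on the dimension. For the whole family, we prove upper and lower bounds that differ by a factor of order $(\ln\ln\frac1\epsilon)^2$. The upper bound is asymptotically attained by the QFI, and the lower bound by the Wigner–Yanase–Dyson skew information.

The closest mathematical precedent is due to Aleksandrov and Peller [11]. They proved that $A\mapsto|A|$ has a modulus of continuity of order $\epsilon\ln\ln\frac1\epsilon$ on bounded sets in the operator norm. The Schur multiplier $(x-y)/(x+y)$ appears in both problems, and we adapt their Fourier estimate for it. In the operator norm, however, eigenvalues below $\epsilon$ can be discarded. In the trace norm they cannot, because they may carry all the weight of a state. Our main new step is a rank-counting argument that treats all scales of eigenvalues at once.

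Sec. 2 recalls the definitions and a variational formula. Sec. 3 states the main theorems and the key lemma. Sec. 4 treats the quantities that appear in asymptotic conversion, and Sec. 5 gives two applications to metrology. The longer proofs are in the appendices.

## 2 Metric adjusted skew information

### 2.1 Definition

All Hilbert spaces in this paper are finite-dimensional. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Unless stated otherwise, matrix elements refer to an eigenbasis of $\rho=\sum_i\lambda_i|i\rangle\langle i|$.

A positive operator monotone function $f$ on $(0,\infty)$ is *standard* if $f(1)=1$ and $f(x)=xf(1/x)$. It is *regular* if $f(0)>0$. Throughout, $f$ is standard and regular. For Hermitian $H$, the metric adjusted skew information [2] and its smooth version [5] are
$$I^f(\rho,H)=\frac{f(0)}2\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_jf(\lambda_i/\lambda_j)}|H_{ij}|^2,\qquad I^f_\epsilon(\rho,H)=\inf_{\sigma:\,D(\rho,\sigma)\le\epsilon}I^f(\sigma,H). \tag{2}$$
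Terms with vanishing eigenvalues are defined by continuity. The QFI is $\mathcal F=4I^{f_{\rm SLD}}$, where $f_{\rm SLD}(x)=(1+x)/2$ corresponds to the symmetric logarithmic derivative (SLD).

Our bounds are expressed through the function
$$\tilde f(x)=\frac12\Big[(x+1)-(x-1)^2\frac{f(0)}{f(x)}\Big].$$
For the SLD, $\tilde f(x)=2x/(1+x)$. For the Wigner–Yanase–Dyson (WYD) skew information with parameter $p\in(0,1)$, $\tilde f(x)=(x^p+x^{1-p})/2$.

It is known that $\tilde f$ is standard and $\tilde f(0)=0$ [12]. By Löwner's integral representation [13], there is therefore a probability measure $\nu_f$ on $(0,1)$, invariant under $q\mapsto1-q$, such that
$$\tilde f(x)=\int\frac{x}{qx+1-q}\,\nu_f(\mathrm dq).$$
Symmetrizing the integrand gives
$$2\tilde f(\epsilon)=\int\frac{\epsilon(1+\epsilon)\,\nu_f(\mathrm dq)}{q(1-q)(1-\epsilon)^2+\epsilon},\qquad 2\tilde f'(0)=\int\frac{\nu_f(\mathrm dq)}{q(1-q)}. \tag{3}$$
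Thus $\tilde f'(0)\in[2,\infty]$, and $\tilde f'(0)=2$ only for the SLD.

For $q\in(0,1)$ and any matrix $H$, not necessarily Hermitian, define
$$\begin{aligned}\mathcal Q^q(\rho,H)&=q(1-q)\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{q\lambda_i+(1-q)\lambda_j}|H_{ij}|^2\\&=\sum_{i,j}\Big[(1-q)\lambda_i+q\lambda_j-\frac{\lambda_i\lambda_j}{q\lambda_i+(1-q)\lambda_j}\Big]|H_{ij}|^2,\end{aligned} \tag{4}$$
with $0/0=0$. When $H$ is a complex linear combination of symmetry generators, this is the quadratic form of the metric adjusted quantum geometric tensor of Ref. [7]. The kernel in Eq. (4) is continuous on $[0,\infty)^2$, so $\mathcal Q^q$ is continuous in $\rho$. Moreover, $0\le\mathcal Q^q\le\|H\|^2$.

The kernel in Eq. (2) equals $\frac12(\lambda_i+\lambda_j)-\lambda_j\tilde f(\lambda_i/\lambda_j)$. Hence
$$I^f(\rho,H)=\int\mathcal Q^q(\rho,H)\,\nu_f(\mathrm dq). \tag{5}$$

### 2.2 Variational formula

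We use the standard variational formula for parallel sums [14]. For a decomposition $H=X+Y$, define the Hermitian operator
$$Z_Y=(1-q)HH^\dagger+qH^\dagger H-\frac{XX^\dagger}{1-q}-\frac{Y^\dagger Y}{q}. \tag{6}$$
Set
$$a_i=\frac{\lambda_i}{1-q},\qquad b_j=\frac{\lambda_j}{q},\qquad (Y_\rho)_{ij}=\frac{a_i}{a_i+b_j}H_{ij},\qquad X_\rho=H-Y_\rho .$$
Completing the square in each matrix element gives
$$\mathcal Q^q(\rho,H)=\operatorname{Tr}(\rho Z_Y)+\sum_{i,j}(a_i+b_j)\,|(Y-Y_\rho)_{ij}|^2. \tag{7}$$
Therefore $\operatorname{Tr}(\sigma Z_Y)\le\mathcal Q^q(\sigma,H)$ for every state $\sigma$ and every $Y$, with equality for $Y=Y_\sigma$. We call $Z_Y$ a *witness*. The formula also shows that $\mathcal Q^q$ and $I^f$ are convex in the state.

## 3 Modulus of continuity of metric adjusted skew information

For $\epsilon\in(0,1]$, define
$$\omega_f(\epsilon)=\sup\big\{I^f(\rho,H)-I^f_\epsilon(\rho,H)\big\},$$
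where the supremum runs over all dimensions, all states, and all Hermitian $H$ with $\|H\|\le1$. Equivalently, $\omega_f(\epsilon)$ is the smallest number such that
$$D(\rho,\sigma)\le\epsilon\quad\Longrightarrow\quad|I^f(\rho,H)-I^f(\sigma,H)|\le\|H\|^2\,\omega_f(\epsilon).$$
We write $\omega_f(\epsilon,d)$ when the dimension is fixed to be $d$. We also set
$$\ell(x)=\frac1\pi\ln\Big(4+\ln\frac1x\Big),\qquad x\in(0,1].$$

Our first main result is the following Fannes-type inequality.

**Theorem 1.** *For every regular standard $f$ and every $\epsilon\in(0,1]$,*
$$\frac{2\tilde f(\epsilon)}{1+\epsilon}\le\omega_f(\epsilon)\le2\tilde f(\epsilon)\,\big(\ell(\epsilon)+4\big)^2 . \tag{8}$$
*In particular, in any finite dimension, $D(\rho,\sigma)\le\epsilon$ implies*
$$|\mathcal F(\rho,H)-\mathcal F(\sigma,H)|\le16\,\|H\|^2\,\epsilon\,\big(\ell(\epsilon)+4\big)^2. \tag{9}$$

The second main result shows that the double logarithm is necessary.

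**Theorem 2.** *(i) For every regular standard $f$,*
$$\lim_{\epsilon\to0}\frac{\omega_f(\epsilon)}{\epsilon\,(\ln\ln\frac1\epsilon)^2}=\frac{2\tilde f'(0)}{\pi^2}\in\Big[\frac4{\pi^2},\infty\Big].$$
*(ii) Let $d\ge2$, $\epsilon\le e^{-2}$ and $d_\epsilon=\min\{d,\ln\frac1\epsilon\}$. Then*
$$\left|\sqrt{\frac{\omega_{f_{\rm SLD}}(\epsilon,d)}{4\epsilon}}-\frac{\ln d_\epsilon}{\pi}\right|\le5 .$$

Part (i) is proved in Appendix B and part (ii) in Appendix C. By part (i), no metric adjusted skew information is Lipschitz continuous uniformly in the dimension, and the SLD is the unique member with the smallest leading term. The upper bound in Eq. (8) is asymptotically exact whenever $\tilde f'(0)<\infty$. The lower bound is asymptotically exact for the WYD family (Appendix D).

If the optimal operators $Y_\rho$ were uniformly bounded, Eq. (7) would give a linear bound. They are not: their norm can grow like $\frac1\pi\ln d$. The following lemma shows that a small loss in the value of the witness removes all dependence on the dimension.

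**Lemma 3.** *Let $\rho$ be a state, $H$ a matrix with $\|H\|\le1$, $q\in(0,1)$ and $\delta\in(0,1]$. There is a decomposition $H=X+Y$ such that*
$$\|X\|,\|Y\|\le M(\delta):=\ell(\delta)+\tfrac72,\qquad\operatorname{Tr}(\rho Z_Y)\ge\mathcal Q^q(\rho,H)-\delta .$$

In other words, the loss decreases doubly exponentially with the allowed norm. The proof is in Appendix A.

*Proof of Theorem 1.* Let $\|H\|\le1$ and $D(\rho,\sigma)\le\epsilon$. Put $x=\epsilon/(q(1-q))$ and $\Delta_q=|\mathcal Q^q(\rho,H)-\mathcal Q^q(\sigma,H)|$.

Suppose first that $x\le1$, and apply Lemma 3 with $\delta=x$. By Eq. (6), the spectrum of $Z_Y$ lies in $[-M(x)^2/(q(1-q)),\,1]$. Hence
$$\mathcal Q^q(\rho,H)-\mathcal Q^q(\sigma,H)\le x+\operatorname{Tr}\big((\rho-\sigma)Z_Y\big)\le x+\epsilon+xM(x)^2 .$$
The roles of $\rho$ and $\sigma$ can be exchanged, and $\epsilon\le x/4$. Therefore
$$\Delta_q\le x\big(M(x)^2+\tfrac54\big)\qquad(x\le1). \tag{10}$$

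Put $C=M(\epsilon)^2+\frac54$. Since $M$ is decreasing and $\Delta_q\le1$, we have for every $q$
$$\Delta_q\le\min\{Cx,1\}\le(C+1)\frac{x}{1+x}.$$
Eq. (3) gives $\int\frac{x}{1+x}\,\nu_f(\mathrm dq)\le2\tilde f(\epsilon)$. Also $C+1\le(M(\epsilon)+\frac12)^2$. The upper bound now follows from Eq. (5).

For the lower bound, take a qubit with
$$H=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\rho=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\sigma=\frac1{1+\epsilon}\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix}. \tag{11}$$
Then $D(\rho,\sigma)\le\epsilon$, $I^f(\rho,H)=1$ and $I^f(\sigma,H)=1-2\tilde f(\epsilon)/(1+\epsilon)$. ∎

## 4 Continuity bounds and the asymptotic conversion theory

### 4.1 Metric adjusted quantum geometric tensors

Together with the symmetry subgroups of the states, the family $\{\mathcal Q^q\}_q$ determines the i.i.d. conversion rates [7]. Since the whole family is needed, bounds that are uniform in $q$ are of interest. Let $\Omega_q(\epsilon)$ be the supremum of $|\mathcal Q^q(\rho,H)-\mathcal Q^q(\sigma,H)|$ over all dimensions, all matrices with $\|H\|\le1$, and all states with $D(\rho,\sigma)\le\epsilon$.

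**Theorem 4.** *Let $q\in(0,1)$, $\epsilon\in(0,1]$ and $x=\epsilon/(q(1-q))$. If $x\ge1$, then $\frac12\le\Omega_q(\epsilon)\le1$. If $x\le1$, then $\Omega_q(\epsilon)\le x(\ell(x)+4)^2$. Moreover, uniformly in $q$,*
$$\Omega_q(\epsilon)=(1+o(1))\,\frac{x}{\pi^2}\Big(\ln\ln\frac1x\Big)^2\qquad(x\to0).$$

*Proof.* The upper bounds follow from $0\le\mathcal Q^q\le1$ and Eq. (10), whose proof did not use that $H$ is Hermitian. The example in Eq. (11) gives
$$\Omega_q(\epsilon)\ge\frac{\epsilon}{q(1-q)(1-\epsilon)^2+\epsilon}\ge\frac x{1+x}.$$
The asymptotic lower bound is proved in Appendix B, with Hermitian $H$. ∎

The limit $q\to1$ gives the i.i.d. distillation rate [7], which is discontinuous in the state [5]. Theorem 4 shows that continuity at scale $\epsilon$ is lost exactly when $q(1-q)$ falls to order $\epsilon$.

### 4.2 Smooth rates under a tail condition

For $m$ subsystems, $\|H_m\|^2$ is typically of order $m^2$, whereas the smooth rates concern effects of order $m$. We therefore replace the norm by a condition on the energy distribution of $\rho$. Nothing is assumed about the other states in the ball.

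**Theorem 5.** *Suppose that, for some $\mu\in\mathbb R$ and $V>0$, the outcome $E$ of measuring $H$ in $\rho$ satisfies*
$$\Pr(|E-\mu|>s)\le2e^{-s^2/2V}\qquad\text{for all }s\ge0. \tag{12}$$
*Then, for every regular standard $f$ and $\epsilon\in(0,\frac12]$,*
$$I^f(\rho,H)-I^f_\epsilon(\rho,H)\le4V\ln\Big(\frac{2e}\epsilon\Big)\big[\omega_f(2\epsilon)+\epsilon\big]. \tag{13}$$
*If $\tilde f'(0)<\infty$, the supremum of the left-hand side over all pairs satisfying Eq. (12) has exact order $V\epsilon\ln\frac1\epsilon\,(\ln\ln\frac1\epsilon)^2$ as $\epsilon\to0$.*

*Proof.* Shifting $H$, we may take $\mu=0$. Let $\Lambda^2=4V\ln(2/\epsilon)$, and let $P$ be the spectral projector of $H$ for $[-\Lambda,\Lambda]$. Eq. (12) and its integral give
$$\operatorname{Tr}(\rho P^\perp)\le\frac{\epsilon^2}2,\qquad\operatorname{Tr}(\rho H^2)\le4V,\qquad\operatorname{Tr}(\rho H^2P^\perp)\le(\Lambda^2+2V)\frac{\epsilon^2}2 .$$

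Let $\mathcal P(\sigma)=P\sigma P+P^\perp\sigma P^\perp$. If $D(\rho,\sigma)\le\epsilon$, then
$$D(\mathcal P(\sigma),\rho)\le\epsilon+\|P\rho P^\perp\|_1\le\epsilon+\sqrt{\operatorname{Tr}(\rho P^\perp)}\le2\epsilon .$$
It follows that
$$I^f(\sigma,H)\ge I^f(\mathcal P(\sigma),H)\ge I^f(\mathcal P(\sigma),HP)\ge I^f(\rho,HP)-\Lambda^2\omega_f(2\epsilon).$$
The first inequality holds by convexity, since $\mathcal P$ averages over two unitaries that commute with $H$. The second drops the terms of Eq. (2) in the block $P^\perp$.

Finally, $I^f(\rho,\cdot)$ is a nonnegative quadratic form bounded by the second moment. By the Cauchy–Schwarz inequality,
$$I^f(\rho,H)-I^f(\rho,HP)\le2\sqrt{\operatorname{Tr}(\rho H^2)\operatorname{Tr}(\rho H^2P^\perp)}\le(\Lambda^2+4V)\,\epsilon .$$
This proves Eq. (13).

For the converse, take any $(\rho_0,H_0)$ with $\|H_0\|\le1$. Add one dimension, and set
$$\rho=\sqrt\epsilon\,\rho_0\oplus(1-\sqrt\epsilon),\qquad H=\sqrt{V\ln(1/\epsilon)}\,H_0\oplus0 .$$
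This pair satisfies Eq. (12). Moving $\rho_0$ by $\sqrt\epsilon$ moves $\rho$ by $\epsilon$, so the supremum is at least $V\sqrt\epsilon\,\ln(1/\epsilon)\,\omega_f(\sqrt\epsilon)$. When $\tilde f'(0)<\infty$, Theorem 2(i) shows that both bounds have the stated order. ∎

Consider a sequence $(\rho_m,H_m)$ that satisfies Eq. (12) with $V=O(m)$. Suppose that $\tilde f(\epsilon)=O(\epsilon^p)$ for some $p>0$, as is true for the SLD and WYD functions. Then Theorems 1 and 5 show that the smooth rates of Ref. [5] equal the upper and lower limits of $I^f(\rho_m,H_m)/m$. This needs no product structure, unlike the estimates near i.i.d. states in Refs. [5–7].

By Hoeffding's inequality, the tail condition holds for all product states when $H_m$ is a sum of uniformly bounded one-body terms. For the QFI, the loss per copy is then $O(\epsilon\ln\frac1\epsilon(\ln\ln\frac1\epsilon)^2)$ for every $m$. In comparison, the proof of Lemma 3 of Ref. [5] gives $O(\sqrt\epsilon\ln\frac1\epsilon)$ for i.i.d. pure states as $m\to\infty$.

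### 4.3 Comparison to entropy

Table 1 compares these results with the Fannes–Audenaert inequality [8]. At fixed $\epsilon$, the modulus of continuity of the entropy diverges with the dimension. That of the QFI grows like $(\ln d)^2$ only until $d$ reaches $\ln\frac1\epsilon$.

| Quantity | Largest change at trace distance $\epsilon$ |
|---|---|
| von Neumann entropy in dimension $d$, for $\epsilon\le1-1/d$ | $\epsilon\ln(d-1)-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon)$ |
| QFI | $\sim\frac{16}{\pi^2}\,\epsilon\,(\ln\ln\frac1\epsilon)^2$ |
| $I^f$ with $\tilde f'(0)<\infty$ | $\sim\frac{2\tilde f'(0)}{\pi^2}\,\epsilon\,(\ln\ln\frac1\epsilon)^2$ |
| WYD skew information | $\sim\epsilon^p+\epsilon^{1-p}$ |

*Table 1. The last three rows are suprema over all finite dimensions with $\|H\|\le1$, as $\epsilon\to0$.*

## 5 Applications

### 5.1 Measurements with few outcomes

The QFI is attained by measuring the SLD, which may have as many outcomes as the dimension. Lemma 3 shows that a fixed number of outcomes achieves a fixed additive accuracy in every dimension.

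**Corollary 6.** *Let $\rho_t=e^{-\mathrm iHt}\rho e^{\mathrm iHt}$ with $H$ Hermitian, and let $k\ge1$ be an integer. There is a projective measurement with at most $k$ outcomes, depending on $\rho$ and $H$, whose classical Fisher information at $t=0$ is at least*
$$\mathcal F(\rho,H)-\frac{16\,\|H\|^2\,(\ell(k^{-2})+4)^2}{k^2}.$$

*Proof.* We may assume $\|H\|=1$. Define the seminorm $\|N\|_\rho^2=\frac12\sum_{i,j}(\lambda_i+\lambda_j)|N_{ij}|^2$. It satisfies $\|N^\dagger\|_\rho=\|N\|_\rho\le\|N\|$.

Take $q=\frac12$ and $L=2\mathrm i(Y_\rho-Y_\rho^\dagger)$. Then $\dot\rho=\frac12(\rho L+L\rho)$ and $\mathcal F=\|L\|_\rho^2$. Thus, for every Hermitian $K$,
$$2\operatorname{Tr}(\dot\rho K)-\operatorname{Tr}(\rho K^2)=\mathcal F-\|K-L\|_\rho^2. \tag{14}$$

Apply Lemma 3 with $\delta=k^{-2}$, and write $M=M(k^{-2})$. By Eq. (7), $4\|Y-Y_\rho\|_\rho^2\le k^{-2}$. Hence the Hermitian operator $L'=2\mathrm i(Y-Y^\dagger)$ satisfies $\|L'\|\le4M$ and $\|L'-L\|_\rho\le2/k$.

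Divide $[-4M,4M]$ into $k$ equal intervals, and round each eigenvalue of $L'$ to the midpoint of its interval. This gives $K=\sum_\alpha\kappa_\alpha P_\alpha$ with at most $k$ spectral projectors and $\|K-L\|_\rho\le(4M+2)/k$.

Let $p_\alpha=\operatorname{Tr}(\rho P_\alpha)$ and $\dot p_\alpha=\operatorname{Tr}(\dot\rho P_\alpha)$. If $p_\alpha=0$, then $\dot p_\alpha=0$. Therefore
$$\sum_{p_\alpha>0}\frac{\dot p_\alpha^2}{p_\alpha}\ge\sum_\alpha\big(2\kappa_\alpha\dot p_\alpha-\kappa_\alpha^2p_\alpha\big).$$
The right-hand side is the left-hand side of Eq. (14), which proves the claim. ∎

### 5.2 Distance from separable states

Consider $n$ particles with $H=\sum_{i=1}^nh_i$, where $h_i$ acts on particle $i$ and $\|h_i\|\le\frac12$. Fully separable states satisfy $\mathcal F\le n$ [15]. If $\rho$ is within trace distance $\epsilon$ of such a state, Eq. (9) gives
$$\mathcal F(\rho,H)\le n+4n^2\epsilon\,(\ell(\epsilon)+4)^2 .$$

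Fix $\alpha\in(0,1)$. For large $n$, every state with $\mathcal F\ge n^{2-\alpha}$ is therefore at distance at least $c\,n^{-\alpha}/(\ln\ln n)^2$ from the fully separable states, where $c>0$ is a constant. Eq. (1) gives only order $n^{-2\alpha}$ [9].

The exponent $\alpha$ is optimal. A GHZ state of weight $p=2n^{-\alpha}$ mixed with white noise has $\mathcal F\sim pn^2$ [9], and it is within distance $p$ of the maximally mixed state.

## 6 Conclusions

We have bounded the amount of metric adjusted skew information that smoothing can remove from an arbitrary finite-dimensional state. For the QFI, the optimal dimension-independent bound exceeds the linear law by the square of a double logarithm. The same law holds, with exact constants, for every $f$ with $\tilde f'(0)<\infty$ and for the metric adjusted quantum geometric tensors.

Two questions remain. For a general $f$ with $\tilde f'(0)=\infty$, we have not closed the gap of order $(\ln\ln\frac1\epsilon)^2$ in Theorem 1. We have also not determined whether the loss in Corollary 6 can be reduced to $O(\|H\|^2/k^2)$.

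## Appendix A: Construction of bounded witnesses

For a continuous integrable function $g$ on $\mathbb R$, let
$$\hat g(t)=\int g(u)e^{-\mathrm iut}\,\mathrm du,\qquad\|g\|_{\mathsf F}=\frac1{2\pi}\int|\hat g(t)|\,\mathrm dt .$$
For real diagonal matrices $\alpha,\beta$ and any function $g$, let $g[H]$ be the matrix with entries $g(\alpha_i-\beta_j)H_{ij}$. If $\|g\|_{\mathsf F}<\infty$, Fourier inversion gives $g[H]=\frac1{2\pi}\int\hat g(t)\,e^{\mathrm i\alpha t}He^{-\mathrm i\beta t}\,\mathrm dt$. Hence
$$\|g[H]\|\le\|g\|_{\mathsf F}\,\|H\|. \tag{15}$$

Fix $W\ge4$. Let $r$ be the continuous function that equals $0$ for $u\le W$, equals $1$ for $u\ge3W$, and is linear in between. Writing $g^-(u)=g(-u)$, define
$$\varphi(u)=\frac1{1+e^{-u}},\qquad h=\varphi-r,\qquad w=1-r-r^- .$$
Since $1-\varphi=\varphi^-$, we have $w-h=h^-$.

The next estimate follows the method of Ref. [11, Lemma 3.6 and Theorem 3.8]. We need the coefficient $1/\pi$ in place of the $2/\pi$ given there.

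**Lemma 7.** *For $W\ge4$, we have $\|w\|_{\mathsf F}\le\sqrt2$ and $\|h\|_{\mathsf F}=\|h^-\|_{\mathsf F}\le1+\frac1\pi\ln W$.*

*Proof.* We have $w=\frac1{2W}\mathbf 1_{[-2W,2W]}*\mathbf 1_{[-W,W]}$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|w\|_{\mathsf F}\le\sqrt{4W}\sqrt{2W}/(2W)=\sqrt2$.

The derivative $h'$ is the logistic density minus the uniform density on $[W,3W]$. Thus
$$\pi\|h\|_{\mathsf F}=\int_0^\infty\left|\frac{\pi t}{\sinh\pi t}-e^{-2\mathrm iWt}\,\frac{\sin Wt}{Wt}\right|\frac{\mathrm dt}t .$$
The logistic law is symmetric with variance $\pi^2/3$, and the uniform law has first absolute moment $2W$. The two characteristic functions therefore differ from $1$ by at most $\pi^2t^2/6$ and $2Wt$, respectively. So the integral over $(0,1/W)$ is at most $2+\pi^2/(12W^2)<2.06$.

The integral over $(1/W,\infty)$ is at most
$$\int_{1/W}^\infty\Big(\frac\pi{\sinh\pi t}+\frac1{Wt^2}\Big)\mathrm dt=\ln\coth\frac\pi{2W}+1\le\ln\Big(1+\frac{2W}\pi\Big)+1\le\ln W+1 .$$
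Since $3.06<\pi$, the claim follows. ∎

*Proof of Lemma 3.* By the continuity of $\mathcal Q^q$ and the compactness of the set of admissible $Y$, we may assume that $\rho$ has full rank. The substitution $(q,H,X,Y)\mapsto(1-q,H^\dagger,Y^\dagger,X^\dagger)$ preserves both $\mathcal Q^q$ and $Z_Y$. We may therefore assume $q\le\frac12$, so that $\sum_ia_i\le2$.

Take $W=4+\ln(1/\delta)$, $\alpha_i=\ln a_i$ and $\beta_j=\ln b_j$.

*Step 1: separating distant eigenvalues.* Define
$$A=r^-[H],\qquad B=r[H],\qquad G=A+B=H-w[H].$$
Then $Y_\rho=\varphi[H]=h[H]+B$. By Eq. (15) and Lemma 7, $\|G\|\le1+\sqrt2$. Also,
$$B_{ij}\ne0\ \Rightarrow\ a_i>e^Wb_j,\qquad A_{ij}\ne0\ \Rightarrow\ a_i<e^{-W}b_j. \tag{16}$$
The norm of $B$ may be large. We will replace $B$ by $GR$ for a suitable projector $R$.

*Step 2: counting ranks.* For $k\in\mathbb Z$, define the projectors
$$\Pi_k=\sum_{j:\ e^{k-1}<b_j\le e^k}|j\rangle\langle j|,\qquad E_k=\sum_{i:\ a_i>e^{k-1+W}}|i\rangle\langle i| .$$
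Eq. (16) gives $B\Pi_k=E_kB\Pi_k$, so the rank of $B\Pi_k$ is at most $\operatorname{Tr}E_k$.

Let $R_k$ be the projector onto $(\ker B\Pi_k)^\perp$. Then
$$R_k\le\Pi_k,\qquad BR_k=B\Pi_k,\qquad\operatorname{Tr}R_k\le\operatorname{Tr}E_k .$$
Since the $\Pi_k$ are mutually orthogonal and sum to the identity, $R=\sum_kR_k$ is a projector with $BR=B$. Summing a geometric series, we obtain
$$\sum_ke^k\operatorname{Tr}R_k\le\sum_i\ \sum_{k:\ e^k<a_ie^{1-W}}e^k\le\frac{e^2}{e-1}\,e^{-W}\sum_ia_i\le\frac{2e^2}{e-1}\,e^{-W}. \tag{17}$$

*Step 3: the decomposition.* Set
$$Y=h[H]+GR,\qquad X=h^-[H]+G(\mathbb 1-R).$$
Then $X+Y=w[H]+G=H$. By Eq. (15) and Lemma 7,
$$\|X\|,\|Y\|\le\frac1\pi\ln W+2+\sqrt2\le M(\delta).$$

*Step 4: the loss.* Since $BR=B$, we have $Y-Y_\rho=AR$. The columns of $AR$ that belong to $\Pi_k$ form the matrix $AR\Pi_k=AR_k=A\Pi_kR_k$.

By Eq. (16), every nonzero row of $A\Pi_k$ has $a_i<e^{k-W}$, and the same is then true of $AR_k$. These rows lie outside the range of $E_k$, whereas the nonzero rows of $B\Pi_k$ lie inside it. Hence $A\Pi_k=(\mathbb 1-E_k)G\Pi_k$, which gives
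$$\|AR_k\|_2^2\le\|G\|^2\operatorname{Tr}R_k .$$
Every nonzero entry of $AR_k$ has $a_i+b_j\le(1+e^{-W})e^k$. Eqs. (7) and (17) now give
$$\begin{aligned}\mathcal Q^q(\rho,H)-\operatorname{Tr}(\rho Z_Y)&\le(1+e^{-W})\,\|G\|^2\sum_ke^k\operatorname{Tr}R_k\\&\le(1+e^{-4})(1+\sqrt2)^2\,\frac{2e^2}{e-1}\,e^{-W}\\&\le52\,e^{-W}\le e^{4-W}=\delta .\end{aligned}$$
∎

## Appendix B: Lower bounds

We first show that a large optimal witness forces a large change.

**Lemma 8.** *Let $\|H\|\le1$ and $\epsilon\in(0,1)$, and let $v$ be a unit vector with $\rho\ge\epsilon|v\rangle\langle v|$. Then the state $\sigma=(\rho-\epsilon|v\rangle\langle v|)/(1-\epsilon)$ satisfies $D(\rho,\sigma)\le\epsilon$. For every $q\in(0,1)$,*
$$\mathcal Q^q(\sigma,H)-\mathcal Q^q(\rho,H)\ge\frac\epsilon{1-\epsilon}\left[\frac{\|X_\rho^\dagger v\|^2}{1-q}+\frac{\|Y_\rho v\|^2}{q}-1\right].$$

*Proof.* The distance bound follows from $\rho=(1-\epsilon)\sigma+\epsilon|v\rangle\langle v|$. Put $Z=Z_{Y_\rho}$. By Eq. (7), the left-hand side is at least
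$$\operatorname{Tr}\big((\sigma-\rho)Z\big)=\frac\epsilon{1-\epsilon}\big[\mathcal Q^q(\rho,H)-\langle v|Z|v\rangle\big].$$
Now use $\mathcal Q^q\ge0$ and Eq. (6). ∎

Our examples use the Hilbert matrix, which is the classical test matrix for triangular truncation [16]; see also Ref. [11, Theorem 4.4]. On $\mathbb C^d$, define
$$\gamma_d\propto\sum_{j=1}^de^j|j\rangle\langle j|,\qquad T=\sum_{j\ne k}\frac{|j\rangle\langle k|}{\mathrm i\pi(j-k)},\qquad v=\frac1{\sqrt d}\sum_{j=1}^d|j\rangle .$$
The smallest eigenvalue of the state $\gamma_d$ is $(e-1)/(e^d-1)\ge e^{-d}$. The matrix $T$ is Hermitian and Toeplitz, with symbol $1-\theta/\pi$ on $(0,2\pi)$, so $\|T\|\le1$. By antisymmetry, $\langle v|T|v\rangle=0$.

For $(\rho,H)=(\gamma_d,T)$, we have $(Y_\rho)_{jk}=\varphi(j-k+s)T_{jk}$ with $s=\ln\frac q{1-q}$. Thus
$$|\langle v|X_\rho|v\rangle|=|\langle v|Y_\rho|v\rangle|=\frac1\pi\sum_{n=1}^{d-1}\Big(\frac1n-\frac1d\Big)\big[\varphi(s+n)-\varphi(s-n)\big].$$
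The bracket is at least $1-(e^s+e^{-s})e^{-n}$, and $e^s+e^{-s}=\frac1{q(1-q)}-2$. We also have
$$\sum_{n=1}^{d-1}\Big(\frac1n-\frac1d\Big)\ge\ln d-1,\qquad\sum_{n\ge1}\frac{e^{-n}}n<\frac12 .$$
Writing $y_+=\max\{y,0\}$, we conclude that
$$|\langle v|X_\rho|v\rangle|=|\langle v|Y_\rho|v\rangle|\ge\frac{(\ln d-c_q)_+}\pi,\qquad c_q=\frac1{2q(1-q)}. \tag{18}$$

For $\epsilon\le e^{-d}$, Lemma 8 therefore gives a state $\sigma$, independent of $q$ and within distance $\epsilon$ of $\gamma_d$, such that
$$\mathcal Q^q(\sigma,T)-\mathcal Q^q(\gamma_d,T)\ge\frac\epsilon{1-\epsilon}\left[\frac{(\ln d-c_q)_+^2}{\pi^2q(1-q)}-1\right]. \tag{19}$$

*Proof of Theorem 2(i).* Take $d=\lfloor\ln\frac1\epsilon\rfloor$ and integrate Eq. (19) against $\nu_f$. For each $q$, the ratio $(\ln d-c_q)_+/\ln d$ increases to $1$ as $d\to\infty$. Monotone convergence and Eq. (3) give
$$\liminf_{\epsilon\to0}\frac{\omega_f(\epsilon)}{\epsilon(\ln\ln\frac1\epsilon)^2}\ge\frac1{\pi^2}\int\frac{\nu_f(\mathrm dq)}{q(1-q)}=\frac{2\tilde f'(0)}{\pi^2}.$$
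If $\tilde f'(0)<\infty$, the matching upper bound follows from Theorem 1 and $\tilde f(\epsilon)\le\tilde f'(0)\epsilon$. ∎

*Proof of the asymptotic lower bound in Theorem 4.* By symmetry, we may assume $q\le\frac12$. For small $x$, take $d=\lfloor\ln\frac1x\rfloor$, so that $\epsilon\le qe^{-d}$. Since $c_q\le1/q$ and $\Omega_q\ge0$, Eq. (19) gives
$$\Omega_q(\epsilon)\ge x\left[\frac{(\ln d-1/q)_+^2}{\pi^2}-1\right]. \tag{20}$$

For small $q$, we use a second example on $\mathbb C^d\oplus\mathbb C^d$:
$$\rho=(1-q)\gamma_d\oplus q\gamma_d,\qquad H=\begin{pmatrix}0&T\\T&0\end{pmatrix},\qquad v'=0\oplus v .$$
Here $\rho\ge\epsilon|v'\rangle\langle v'|$. The upper right block of $Y_\rho$ has entries $\varphi(j-k)T_{jk}$, which is the matrix that appears in Eq. (18) for $q=\frac12$. Hence $\|Y_\rho v'\|\ge(\ln d-2)_+/\pi$, and Lemma 8 gives
$$\Omega_q(\epsilon)\ge x\left[(1-q)\frac{(\ln d-2)_+^2}{\pi^2}-1\right]. \tag{21}$$

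Use Eq. (20) if $q\ge(\ln d)^{-1/2}$, and Eq. (21) otherwise. In both cases, $\Omega_q(\epsilon)\ge(1-O((\ln d)^{-1/2}))\,x(\ln d)^2/\pi^2$, with an absolute implied constant. ∎

## Appendix C: Dependence on the dimension

*Proof of Theorem 2(ii).* Write $S=\sqrt{\omega_{f_{\rm SLD}}(\epsilon,d)/(4\epsilon)}$, and recall that $I^{f_{\rm SLD}}=\mathcal Q^{1/2}$.

For the lower bound, use Eq. (19) in dimension $d'=\lfloor d_\epsilon\rfloor\ge d_\epsilon/2$, and pad all matrices with zeros. This gives $S^2+\frac14\ge(\ln d'-2)_+^2/\pi^2$. Hence $S\ge\frac1\pi\ln d_\epsilon-2$.

For the upper bound, Theorem 1 and $\ln\frac1\epsilon\ge2$ give
$$S\le\ell(\epsilon)+4\le\frac1\pi\ln\ln\frac1\epsilon+5 .$$
It remains to show that $S\le\frac1\pi\ln d+3$. We use the reduction to triangular matrices that underlies Kahan's inequality [17].

By continuity, we may assume that $\rho$ has full rank. For $q=\frac12$ and Hermitian $H$ with $\|H\|\le1$, we have $X_\rho=Y_\rho^\dagger$. The matrix $\rho^{-1/2}Y_\rho\rho^{1/2}$ has entries $\sqrt{\lambda_i\lambda_j}\,H_{ij}/(\lambda_i+\lambda_j)$, so it is Hermitian. Thus $Y_\rho$ has real spectrum.

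By Schur's theorem, there is an orthonormal basis in which $Y_\rho$ is lower triangular with real diagonal. Since $Y_\rho+Y_\rho^\dagger=H$, in this basis
$$(Y_\rho)_{jk}=\vartheta(j-k)H_{jk},$$
where $\vartheta(n)$ equals $1$, $\frac12$ or $0$ for $n>0$, $n=0$ or $n<0$, respectively.

Take $W=2d$ in Lemma 7. Then $h(n)=\varphi(n)$ for $|n|<d$. Moreover, $\vartheta(0)=\varphi(0)$ and $|\vartheta(n)-\varphi(n)|\le e^{-|n|}$. Each single diagonal of $H$ has norm at most $1$. Applying Eq. (15) with $\alpha_j=\beta_j=j$, we obtain
$$\|Y_\rho\|\le1+\frac{\ln(2d)}\pi+\frac2{e-1}\le\frac{\ln d}\pi+\frac52 .$$
The spectrum of the exact witness $Z_{Y_\rho}$ lies in $[-4\|Y_\rho\|^2,1]$. By Eq. (7), $\mathcal Q^{1/2}(\rho,H)-\mathcal Q^{1/2}(\sigma,H)\le\epsilon(1+4\|Y_\rho\|^2)$ whenever $D(\rho,\sigma)\le\epsilon$. This gives $S\le\frac1\pi\ln d+3$. ∎

## Appendix D: The Wigner–Yanase–Dyson skew information

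For the WYD family, the lower bound in Theorem 1 is asymptotically exact. This is a direct consequence of the Birman–Koplienko–Solomyak inequality [18], which states that
$$\|A^p-B^p\|_{1/p}\le\|A-B\|_1^p\qquad(A,B\ge0,\ 0<p<1).$$

The WYD skew information is $\operatorname{Tr}(\rho H^2)-\Phi(\rho)$, where $\Phi(\rho)=\operatorname{Tr}(\rho^pH\rho^{1-p}H)$. Let $\|H\|\le1$ and $D(\rho,\sigma)\le\epsilon$. Put $\eta=\rho+(\sigma-\rho)_+$, so that $\eta\ge\sigma$ and $\|\eta-\rho\|_1\le\epsilon$. Operator monotonicity of the powers and Hölder's inequality give
$$\begin{aligned}\Phi(\sigma)-\Phi(\rho)&\le\Phi(\eta)-\Phi(\rho)\\&=\operatorname{Tr}\big((\eta^p-\rho^p)H\eta^{1-p}H\big)+\operatorname{Tr}\big(\rho^pH(\eta^{1-p}-\rho^{1-p})H\big)\\&\le\epsilon^p(1+\epsilon)^{1-p}+\epsilon^{1-p}.\end{aligned}$$
The term $\operatorname{Tr}(\rho H^2)$ changes by at most $\epsilon$. Together with Theorem 1, this shows that $\omega_f(\epsilon)\sim\epsilon^p+\epsilon^{1-p}=2\tilde f(\epsilon)$ as $\epsilon\to0$.
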